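# Noisy Iterates Can Beat Every Laplace or Gaussian Output Perturbation: A Hierarchy for Private Graph Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph diffusion can be made edge-private by perturbing a low-sensitivity surrogate once, or by adding noise to every iterate. Experiments favor the second design, but they cannot exclude a better surrogate. We prove that on some graphs none exists. Our lower bounds cover all mechanisms that add Laplace or Gaussian noise $r$ times, each time to an adaptively chosen query of bounded global sensitivity, with unrestricted dimension, randomness and post-processing.

For every fixed $T\ge2$, we construct random undirected $n$-node graphs, a seed set, and pairs of nodes to be ranked by Personalized PageRank. With step-dependent thresholds and public projections, $T$ noisy diffusion steps rank the pairs almost perfectly at privacy budget $n^{-\Omega_T(1)}$. Every mechanism with $T-1$ injections is asymptotically no better than guessing unless its budget stays bounded away from zero.

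We also study the worst-case problem of releasing a $T$-step trajectory with small residual. For fixed $T$ and a small constant budget, the optimal residual is $O(\log n)$ with $T$ injections. With $r<T$ injections it is $n^{\Theta(1/r)}$ for Laplace noise and $n^{\Theta(2^{-r})}$ for Gaussian noise, where the upper bounds use exponential time.

## 1 Introduction

Personalized PageRank (PPR) and the heat kernel score nodes by spreading mass from a seed along the edges of a graph. The scores are used for ranking, recommendation and community detection. They also carry information about individual edges, which motivates releasing them under differential privacy (DP) [1].

There are two main designs. Epasto et al. [2] compute a surrogate of PPR with bounded sensitivity and perturb it once. Wei, Chien and Li [3] clip the diffusion vector according to node degrees and add Laplace noise at every step. Their premise is that noise inside a computation gives a better privacy-utility trade-off than noise at its output, and their ranking experiments support this against the surrogate of [2].

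Proving the premise requires ruling out all surrogates. A surrogate may be a randomized, nonlinear encoding of the graph in exponentially many coordinates, followed by an optimal decoder. The sensitivity of PPR itself says nothing about such encodings. Lower bounds that hold for all private algorithms do not help either, because they also apply to noisy iterates.

In this work, we show that noisy iterates can outperform all such surrogates, and that removing a single noise injection can destroy their accuracy.

- **Ranking (Theorem 2, Corollary 7).** For each fixed $T\geq 2$, on an explicit family of random graphs, $T$ injections solve a PPR ranking task at a polynomially small budget. With $T-1$ Laplace or Gaussian injections, a constant budget is necessary.
- **Worst-case trajectories (Theorem 3).** For fixed $T$ and a small constant budget, the residual of a released trajectory jumps from logarithmic to polynomial when there are fewer injections than steps. We determine the exponent up to an absolute constant factor.
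- **Neighborhood averaging (Corollary 8).** On directed graphs of out-degree at least $d$, at a small constant budget, two averaging steps can be released with error $O(1/d)$ by two injections. One injection has worst-case error $\Omega(1/\sqrt d)$.

The proof starts from noise splitting, which [3, 4] use to establish privacy. We use it to build an attack. Once one part of the last noise vector has been added, the last injection can be replayed on many nearby graphs at a small cost in information. If all the replays were accurate, they would reveal more about the edges than this cost allows.

### 1.1 More Related Works

Noise is also added at every step in private power iteration [5], which rescales it to the current iterate, and in private graph neural networks [6]. These works give upper bounds. The optimality discussion in [2] rests on the sensitivity of exact PPR. We know of no earlier result that separates noisy graph diffusion from arbitrary surrogates with arbitrary decoding.

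Adaptivity is known to matter in the local model [7], where a message depends on one individual's data, and when queries are chosen by an adversary [8]. Our queries see the entire graph and are chosen by the mechanism. Steinke [9] asked how well private selection can be done by noise addition alone. Leeman and Manurangsi [10] gave a nearly optimal adaptive Gaussian algorithm, and Asi et al. [11] proved lower bounds for selection from noisy linear aggregates. The upper bound in Theorem 3 adapts the gap-enlarging idea of [10]. Our main contribution is the lower bounds.

The hard graphs are random 2-lifts [12]. The argument is in the spirit of reconstruction attacks [13] and round elimination [14], and it uses the mutual-information method of [15].

## 2 Preliminaries

Let $G$ be an undirected graph on $n$ public nodes, with adjacency matrix $\mathbf A$, degrees $d_v$ and degree matrix $\mathbf D$. Write $\mathbf P=\mathbf A\mathbf D^{-1}$, with zero columns at isolated nodes. Logarithms are natural, and $c,C$ denote positive absolute constants.

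**Graph Diffusion.** A diffusion from a stochastic seed $s$ is $\pi=\sum_{m\ge0}\theta_m\mathbf P^ms$, where $\theta_m\ge0$ and $\sum_m\theta_m=1$. Geometric weights give PPR, and Poisson weights give the heat kernel.

**Privacy Definition.** Two graphs are adjacent if they differ in one edge. A mechanism is edge-level $\epsilon$-DP if the probability of every output event changes by a factor of at most $e^\epsilon$ between adjacent graphs.

**Noisy Diffusion.** A *schedule* consists of public thresholds $\eta_1,\dots,\eta_T>0$ and public orthogonal projectors $\mathbf Q_1,\dots,\mathbf Q_T$, where $T\le n$. Let $f_k$ clip coordinate $v$ to $[-\eta_kd_v,\eta_kd_v]$. Starting from $x_0=s$, set

$$x_k=\mathbf Pf_k(\mathbf Q_kx_{k-1})+\xi_k,\tag{1}$$

where $\xi_k$ has independent Laplace coordinates of scale $4T\eta_k/\epsilon$. This is the random-walk case of the iteration in [3], with two additions: the threshold may vary, and a public projection precedes the clipping.

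The map $\mathbf Pf_k$ has $\ell_1$ sensitivity at most $4\eta_k$ ([3]; see App. A). Hence the whole trajectory is $\epsilon$-DP by composition.

The *residual* of any sequence $x_1,\dots,x_T$ is

$$\operatorname{res}(x)=\max_k\ \|x_k-\mathbf Pf_k(\mathbf Q_kx_{k-1})\|_\infty/\eta_k .$$

It measures the error at a node in units of the largest mass that one edge can carry. By a union bound, on every graph, iteration (1) satisfies

$$\Pr[\operatorname{res}(x)>12T\log n/\epsilon]\le 1/n.\tag{2}$$

## 3 Methodology

### 3.1 Preliminaries: Noise Injection Mechanisms

**Definition 1 (Splittable Noise).** Let $p\in\{1,2\}$. A random vector $Z$ in a finite-dimensional normed space is *$p$-splittable* if it is distributed as $U+U'$, where $U,U'$ are independent and, for every $v$,

$$\mathrm{KL}(U+v\,\|\,U)\le4\|v\|^p,\qquad \mathrm{KL}(U'+v\,\|\,U')\le4\|v\|^p .$$

**Lemma 1.** *In every dimension, standard Laplace noise is $1$-splittable for $\ell_1$, and standard Gaussian noise is $2$-splittable for $\ell_2$.*

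**Definition 2 (Injection Mechanism).** An *$r$-injection mechanism of type $p$ and budget $\epsilon$* fixes $\epsilon_1+\dots+\epsilon_r\le\epsilon$ and draws coins $\omega$ independently of the graph. In round $i$, it uses $(\omega,Y_1,\dots,Y_{i-1})$ to choose a normed space, a $p$-splittable noise law, and a query $q_i$ such that

$$\|q_i(G)-q_i(G')\|\le\epsilon_i\quad\text{for all adjacent }G,G'.$$

It then observes $Y_i=q_i(G)+Z_i$, with fresh noise $Z_i$. Its output is any function of $(\omega,Y_1,\dots,Y_r)$.

**Note on the Model.** Output perturbation is the case $r=1$, and iteration (1) uses $T$ injections of type 1. Any non-adaptive batch of queries counts as one injection. With Laplace noise, the budget is the usual composed DP parameter. With Gaussian noise, a mechanism that is $\rho$-zero-concentrated DP by composition has budget at most $\sqrt{2r\rho}$. Running time is unrestricted.

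### 3.2 A Hierarchy for Private Graph Diffusions

**Design of the Graphs.** Fix $p\in\{1,2\}$ and integers $T\ge2$ and $d\ge4T^2$. Take a rooted tree with levels $0,\dots,T$, whose vertices we call *blocks*. Level $k$ has $N_k$ blocks, where

$$N_0=N_1=1,\qquad N_{k+1}=(d^2N_k)^p\quad(1\le k<T).$$

Each block at level $k<T$ has $w_k=N_{k+1}/N_k$ children. Thus $w_k\ge d^2$ for $1\le k<T$.

A block $b$ contains $d$ pairs of *twin* nodes $(b,i,+)$ and $(b,i,-)$. Each non-root block has a sign matrix $B_b\in\{\pm1\}^{d\times d}$. If $a$ is the parent of $b$, we include the edges

$$(b,i,\sigma)\sim(a,j,\sigma B_b(i,j))\qquad(i,j\in[d],\ \sigma=\pm).$$

At level 1, each row of the matrix is constant, with an independent uniform sign. At deeper levels, all entries are independent uniform signs. Flipping one entry changes four edges. All nodes at level $k$ have the same degree $D_k$, which does not depend on the signs.

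Call this distribution $\mathcal H_p(T,d)$. Its number of nodes satisfies

$$n\le4d^{2T-1}\quad(p=1),\qquad n\le4d^{\,2^{T+1}-3}\quad(p=2).\tag{3}$$

The seed $s$ is uniform on the $d$ positive nodes of the root.

**Ranking Task.** For each twin pair at level $T$, a mechanism outputs a sign $\hat\sigma_b(i)$ indicating the twin it ranks higher. Its *advantage* for scores $\pi$ is

$$\operatorname{Adv}=\frac{\mathbb E\sum_{b,i}\hat\sigma_b(i)\,[\pi(b,i,+)-\pi(b,i,-)]}{\mathbb E\sum_{b,i}|\pi(b,i,+)-\pi(b,i,-)|},$$

with expectations over the graph and the mechanism. This is the total score of the selected nodes, normalized so that guessing gives 0 and the correct ranking gives 1.

**Theorem 2 (Every Injection Is Needed).** *Let $G\sim\mathcal H_p(T,d)$, $\pi=\mathbf P^Ts$ and $\epsilon>0$.*

*(a) For a schedule that does not depend on the signs, the $\epsilon$-DP iteration (1) yields*

$$\operatorname{Adv}\ge1-15T\left(3d^{-1/4}+\frac{12T\log n}{\epsilon\sqrt d}\right)^{1/2}.$$

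*(b) Every mechanism of type $p$ and budget $\epsilon$ with at most $T-1$ injections has*

$$\operatorname{Adv}\le20T\left(\epsilon^{1/4}+d^{-1/4}\right).$$

For example, fix $T$, take $\epsilon=d^{-1/3}$, and let $d\to\infty$. The advantage tends to 1 in (a) and is at most $o(1)$ in (b). Part (b) includes mechanisms designed specifically for this distribution.

The same construction gives a worst-case result. Let $\Delta_p(r)$ be the infimum of all $\Delta$ with the following property: for every seed and $T$-step schedule, some $r$-injection mechanism of budget $\epsilon$ has residual at most $\Delta$ with probability at least $2/3$ on every $n$-node graph. Here the noise is Laplace for $p=1$ and Gaussian for $p=2$. By (2), $\Delta_1(T)=O(T\log n/\epsilon)$.

**Theorem 3 (Residual with Fewer Injections than Steps).** *Define $\alpha$ and $\beta$ as follows.*

| Noise | $\alpha$ | $\beta$ |
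|---|---|---|
| Laplace | $1/(4r+2)$ | $1/r$ |
| Gaussian | $1/(2^{r+3}-6)$ | $1/(2^{r+1}-2)$ |

*If $1\le r<T\le n$, $\epsilon\le c/r^4$ and $n^\alpha\ge Cr^4$, then*

$$\frac{c\,n^{\alpha}}{r^2}\ \le\ \Delta_p(r)\ \le\ \frac{Cr^3T\log n}{\epsilon}\,(nT\log n)^{\beta}.$$

*The lower bound holds for all mechanisms of type $p$. The upper bound uses exponential time.*

For instance, take $T=\lceil\log n\rceil$ and $\epsilon=\log^{-5}n$. A polylogarithmic residual then takes $\Theta(\log n/\log\log n)$ Laplace injections, or $\Theta(\log\log n)$ Gaussian injections.

### 3.3 Proof Sketch of Theorem 2

**Proof Idea.** Differences between twins evolve by multiplication with the sign matrices. We show that each injection extends the mechanism's knowledge of this product by at most one level. Complete proofs are in the appendix.

**Step 1: Diffusion as a Matrix Product.** For a vector $x$ on the nodes, let

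$$x^\circ_b(i)=\tfrac12[x(b,i,+)-x(b,i,-)].$$

Put $\lambda_0=d$ and $\lambda_k=\sqrt d$ for $k\ge1$. For a child $b$ of a level-$k$ block $a$, define

$$y_{\rm root}=\mathbf 1,\qquad y_b=B_by_a/\lambda_k,\qquad \mu_0=\frac1{2d},\qquad \mu_{k+1}=\frac{\mu_k\lambda_k}{D_k}.$$

Block $a$ contributes $B_bx_a^\circ/D_k$ to $(\mathbf Px)^\circ_b$. A walk reaches level $k$ in $k$ steps only by moving away from the root at each step. Therefore

$$(\mathbf P^ks)^\circ_b=\mu_ky_b\qquad\text{for }b\text{ at level }k.\tag{4}$$

For random vectors $z=(z_b)$ indexed by level $k$, write

$$\|z\|_{\rm av}^2=\frac1{dN_k}\sum_b\mathbb E\|z_b\|_2^2 .$$

At every level, $\|y\|_{\rm av}=1$.

**Step 2: Replaying the Last Injection.**

**Lemma 4 (Replay).** *Let a graph be determined by independent variables $X$ and $B$, where $X$ takes at most $2^M$ values, $M\ge1$, and $B$ is uniform on $\{\pm1\}^m$. Suppose that changing $X$ changes at most $4M$ edges, and flipping one sign of $B$ changes at most four.*

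*Consider an $r$-injection mechanism of type $p$ with $r\ge1$, budget $\epsilon\le1/4$ and output $O$. Let $W=(\omega,Y_1,\dots,Y_{r-1})$. For every $K$, there are random variables $(X^j,O^j)_{j\le K}$ such that:*

1. *each $(X^j,B,W,O^j)$ has the law of $(X,B,W,O)$;*
2. *$X^1,\dots,X^K$ are conditionally independent given $(B,W)$;*
3. *$I\big(B;(X^j,O^j)_{j\le K}\big)\le8\epsilon m+5KM^p$.*

The term $8\epsilon m$ is paid once, however many outputs are produced. This is where we use the additive form of the mechanism.

**Step 3: Eliminating One Level per Injection.** The induction needs a stronger statement than the failure of ranking. The mechanism cannot even find a small subspace that captures much of $y_b$.

**Lemma 5 (No Small Subspace Captures the Diffusion).** *Suppose a mechanism of type $p$ and budget $\epsilon$ makes at most $T-1$ injections on $G\sim\mathcal H_p(T,d)$. For each level-$T$ block $b$, let it output an orthogonal projector $\Pi_b$ on $\mathbb R^d$ of rank at most $\lceil d\sqrt\epsilon\rceil$. Then*

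$$\|(\Pi_by_b)_b\|_{\rm av}\le8T(\epsilon^{1/4}+d^{-1/4}).$$

Before the last injection, the parent vectors $y_a$ are spread over many directions, by induction. Their replayed copies are therefore nearly orthogonal. Accurate answers in all replays would reveal each $B_b$ in many directions, contrary to Lemma 4.

**Step 4: Small Residual Implies Accuracy.** Fix $\Lambda\ge1$. For $0\le k<T$, let $\eta_{k+1}=\Lambda\mu_k/D_k$. Let $\mathbf Q_{k+1}$ project onto the vectors that are supported on level $k$ and take opposite values on twins. Given a trajectory, put $\hat y_b=(x_k)_b^\circ/\mu_k$ for $b$ at level $k$.

**Lemma 6 (Stability).** *For this schedule, let $x$ be any random trajectory, with arbitrary dependence on $G\sim\mathcal H_p(T,d)$. Let $\mathcal E=\{\operatorname{res}(x)\le\Delta\}$. At level $T$,*

$$\|\mathbf 1_{\mathcal E}(\hat y-y)\|_{\rm av}\le T\left[\frac1\Lambda+\Lambda\left(3d^{-1/4}+\frac{\Delta}{\sqrt d}\right)\right].$$

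Lemma 6 and (2) give part (a) of Theorem 2. Lemma 5 gives part (b).

### 3.4 Applications in PPR Diffusion and Neighborhood Averaging

A full diffusion includes walks that turn back. Their effect on twin differences at the last level is negligible.

**Corollary 7 (PPR and Heat Kernel).** *Fix $T\ge2$ and diffusion weights with $\theta_T>0$. Both parts of Theorem 2 hold for $\pi=\sum_m\theta_m\mathbf P^ms$, up to an additive $O_{T,\theta}(1/d)$ in the advantage.*

On directed graphs, a worst-case separation appears for a task with no schedule in its definition. For a public vector $h\in[-1,1]^n$, let $(\mathbf Mh)(v)$ be the mean of $h$ over the out-neighbors of $v$. Adjacent directed graphs differ in one arc.

**Corollary 8 (Two Averaging Steps).** *Two Laplace injections of budget $\epsilon$ estimate $\mathbf M^2h$ with root-mean-square error at most $12/(\epsilon d)$ at every node of every directed graph with out-degrees at least $d$.*

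*For $\epsilon\le c$ and $d\ge C$, there are a set of at most $4d^5$ nodes and a vector $h$ on it for which every one-injection mechanism of type $p$ and budget $\epsilon$ has root-mean-square error at least $1/(2\sqrt d)$ at some node of some such graph.*

## 4 Conclusion

Passing noise through a graph can achieve an accuracy that no Laplace or Gaussian output perturbation reaches at a comparable budget. For each fixed $T$, the $T$-th injection can improve the required budget by a polynomial factor. The exact exponents in Theorem 3 remain open, as does attaining its upper bound in polynomial time.

**Limitations.** The results are asymptotic, and we report no experiments. In Theorem 2, twin scores differ by a relative amount of order $d^{-(T-1)/2}$, so the separation concerns fine rankings.

Our iteration uses a schedule, and we claim no separation for the fixed-threshold configuration tested in [3]. There, the distance-tracking lemma of [3], applied with zero noise, bounds the total sensitivity by $1/(1-\gamma_{\max})$ times the one-step sensitivity, where $\gamma_{\max}$ is the contraction factor.

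Definition 2 excludes bounded noise. It also does not credit privacy gained by subsampling, or by discarding part of a noisy answer as in report-noisy-max.

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[2] A. Epasto, V. Mirrokni, B. Perozzi, A. Tsitsulin, P. Zhong. Differentially private graph learning via sensitivity-bounded personalized PageRank. NeurIPS, 2022.

[3] R. Wei, E. Chien, P. Li. Differentially private graph diffusion with applications in personalized PageRanks. NeurIPS, 2024.

[4] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.

[5] M. Hardt, E. Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.

[6] S. Sajadmanesh, A. S. Shamsabadi, A. Bellet, D. Gatica-Perez. GAP: Differentially private graph neural networks with aggregation perturbation. USENIX Security, 2023.

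[7] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS, 2008.

[8] M. Bun, T. Steinke, J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.

[9] T. Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.

[10] E. Leeman, P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871, 2025.

[11] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

[12] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica, 2006.

[13] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS, 2003.

[14] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.

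[15] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[16] E. Lukacs. *Characteristic Functions*, 2nd ed. Griffin, 1970.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

---

# Appendix

## A Preliminaries

We use data processing, the chain rules, and the following standard facts, including their conditional versions.

- **(I1)** For any reference law $\mathcal R$, $I(B;V)\le\mathbb E\,\mathrm{KL}(\operatorname{law}(V\mid B)\,\|\,\mathcal R)$.
- **(I2)** If $X,B_1,\dots,B_m$ are independent, then $I(B;V)\le\sum_eI(B_e;V\mid X,B_{-e})$.
- **(I3)** By the Donsker–Varadhan inequality, $\mathbb E\,\psi(B,V)\le I(B;V)+\sup_v\log\mathbb E\,e^{\psi(B,v)}$ for bounded $\psi$.

**Sensitivity of One Step.** A node of degree $D\ge1$ holding mass $t$ sends magnitude $h=\min(|t|/D,\eta)$ along each edge. After gaining an edge, it sends $h'=\min(|t|/(D+1),\eta)$. Since $Dh\le(D+1)h'$, its total change is $h'+D(h-h')\le2h'\le2\eta$. If $D=0$, the change is $h'\le\eta$. Summing over both endpoints gives $4\eta$.

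**Lemma A.1 (Moments).** *For a non-root block, put $\nu_b=\|y_b\|_2^2/d$. Then*

$$\mathbb E\,y_b(i)^2=1,\qquad \mathbb E(\nu_b-1)^2\le2/\sqrt d,\qquad \mathbb E\,y_b(i)^4\le6,\qquad \mathbb E|y_b(i)|\ge1/\sqrt6 .$$

*Proof.* At level 1, $y_b$ is a uniform sign vector. At deeper levels, condition on the parent vector $y_a$. The entries of $y_b$ are then independent and centered, with variance $\nu_a$ and fourth moment at most $3\nu_a^2$. Hence $\mathbb E\nu_b=1$ and $\mathbb E\nu_b^2\le(1+2/d)\mathbb E\nu_a^2$. Since $d\ge4T^2$,

$$\mathbb E\nu_b^2\le(1+2/d)^T\le1+4T/d\le1+2/\sqrt d\le2 .$$

This proves the first three claims. The last follows from $\mathbb Ey^2\le(\mathbb E|y|)^{2/3}(\mathbb Ey^4)^{1/3}$. ∎

**Lemma A.2 (Forward Propagation).** *Let $1\le k<T$. Let $(z_a)$ be random vectors on level $k$, with arbitrary dependence on the graph, such that $\|z_a\|_2\le\|y_a\|_2+\Lambda\sqrt d$ for some $\Lambda\ge0$. Put $(Fz)_b=B_bz_a/\sqrt d$ for each child $b$ of $a$. Then*

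$$\|Fz\|_{\rm av}\le\|z\|_{\rm av}+(\Lambda+2)d^{-1/4}.$$

*Proof.* Summing over the children of $a$, write $\sum_bB_b^\top B_b=w_kd\,(\mathbf I+E_a)$. The matrix $E_a$ has zero diagonal. Each other entry is an average of $w_kd$ independent signs, so $\mathbb E\|E_a\|_F^2\le d/w_k\le1/d$. Moreover,

$$\sum_b\|(Fz)_b\|_2^2\le w_k(1+\|E_a\|_F)\|z_a\|_2^2 .$$

By Lemma A.1, $(\mathbb E\|z_a\|_2^4)^{1/2}\le(\Lambda+2)^2d$. Cauchy–Schwarz now gives $\|Fz\|_{\rm av}^2\le\|z\|_{\rm av}^2+(\Lambda+2)^2d^{-1/2}$. ∎

**Lemma A.3 (Projection and Information).** *Let $B$ be uniform on $\{\pm1\}^m$, and let $\Gamma$ be a random orthogonal projector of rank at most $R$. Then $\mathbb E\|\Gamma B\|_2^2\le4I(B;\Gamma)+2R$.*

*Proof.* Fix $\Gamma$, and let $g$ be standard Gaussian. Then

$$\mathbb E_Be^{\|\Gamma B\|_2^2/4}=\mathbb E_g\mathbb E_Be^{\langle\Gamma g,B\rangle/\sqrt2}\le\mathbb E_ge^{\|\Gamma g\|_2^2/4}\le2^{R/2}.$$

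Apply (I3). ∎

## B Main Proofs

### B.1 Proof of Theorem 2

By (4), the advantage equals $\sum\mathbb E[\hat\sigma_b(i)y_b(i)]/\sum\mathbb E|y_b(i)|$, with sums over level $T$.

**(a)** Put $\Delta=12T\log n/\epsilon$ and $u=3d^{-1/4}+\Delta/\sqrt d$. The claim is trivial if $u>1$. Otherwise, use the schedule of Lemma 6 with $\Lambda=u^{-1/2}$, and output $\hat\sigma=\operatorname{sign}(\hat y)$. In each coordinate,

$$\hat\sigma y\ge|y|-2\,\mathbf 1_{\mathcal E}|\hat y-y|-2\,\mathbf 1_{\mathcal E^c}|y| .$$

Lemma 6, Lemma A.1 and (2) give

$$\operatorname{Adv}\ge1-2\sqrt6\,(2T\sqrt u+n^{-1/2})\ge1-15T\sqrt u .$$

**(b)** Let $\Pi_b$ project onto the span of $\hat\sigma_b$. Then $\langle\hat\sigma_b,y_b\rangle\le\sqrt d\,\|\Pi_by_b\|_2$. By Jensen's inequality and Lemma A.1, $\operatorname{Adv}\le\sqrt6\,\|\Pi y\|_{\rm av}$. Apply Lemma 5 and $8\sqrt6<20$. ∎

### B.2 Proof of Theorem 3

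**Lower Bound.** Put $t=r+1$ and $d=\lfloor(n/4)^{2\alpha}\rfloor$. The hypothesis on $n$ makes $d/t^8$ larger than any prescribed absolute constant. By (3), the graphs of $\mathcal H_p(t,d)$ have at most $n$ nodes, and we pad them with isolated nodes. For the first $t$ steps, use the schedule of Lemma 6 with $\Lambda=10t$. Later steps are arbitrary and are ignored.

Suppose the event $\mathcal E=\{\operatorname{res}\le\Delta\}$ has probability at least $2/3$. At level $t$, Lemma A.1 gives

$$\|\mathbf 1_{\mathcal E}y\|_{\rm av}^2\ge\tfrac23-(2/\sqrt d)^{1/2}\ge\tfrac14 .$$

Let $\Pi_b$ project onto the span of $\hat y_b$. Then $\|y_b\|_2\le\|\Pi_by_b\|_2+\|\hat y_b-y_b\|_2$, so Lemmas 5 and 6 imply

$$\frac12\le8t\epsilon^{1/4}+(8t+30t^2)d^{-1/4}+\frac1{10}+\frac{10t^2\Delta}{\sqrt d}.$$

For suitable $c$ and $C$, each of the first two terms is at most $1/10$. Hence $\Delta\ge\sqrt d/(50t^2)$, as required.

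**Upper Bound.** We sample a trajectory of (1) implicitly, using public coins. We then learn increasingly long hashes of it. Each hash removes close competitors, which enlarges the gap available to the next query, as in [10].

*A finite output space.* Run (1) with a budget $\epsilon_0$ chosen below, rounding every coordinate of $x_k$ to the nearest point of $\eta_k\{-n,\dots,n\}$ before the next step. This is $\epsilon_0$-DP. The entries of $\mathbf Pf_k(\cdot)$ have magnitude at most $n\eta_k$, so the residual is at most $1+12T\log n/\epsilon_0$ with probability at least $1-1/n$. The output set $\mathcal Z$ has $\log|\mathcal Z|=L:=nT\log(2n+1)$. Every $z\in\mathcal Z$ has positive probability $\Pr_G(z)$.

*Implicit sampling.* Draw independent public $\operatorname{Exp}(1)$ variables $E_z$. Put $\tau_z=E_z/\Pr_G(z)$, and give $z$ the score $-\log\tau_z$. Each score changes by at most $\epsilon_0$ between adjacent graphs. The top-scoring element $z^*$ has law $\Pr_G$, and $\tau_{z^*}\sim\operatorname{Exp}(1)$.

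Given $(z^*,\tau_{z^*})$, each other difference $\tau_z-\tau_{z^*}$ is exponential with rate $\Pr_G(z)$. Thus the expected number of other elements whose score is within $t$ of the top is at most

$$(e^t-1)\,\mathbb E\tau_{z^*}=e^t-1.\tag{5}$$

*Parameters.* Set

$$\zeta=\frac1{20r},\qquad \rho=L^\beta,\qquad t_0=\zeta,\qquad t_1=\rho^p,\qquad t_{i+1}=(\rho t_i)^p\quad(i\ge1).$$

Since $1/\beta=p+\dots+p^r$, we have $t_r=L$. For $i\ge1$, put $H_i=\lceil e^{t_i}/\zeta\rceil$. Choose public maps $h_i:\mathcal Z\to[H_i]$, independent and uniformly random for $i<r$, and injective for $i=r$. Finally, let $\gamma=Cr\log(2r)\rho$ and $\epsilon_0=\epsilon/(2r\gamma)$.

*Queries.* Start with $\mathcal Z_0=\mathcal Z$. In round $i$, let $z_i(G)$ be the top-scoring element of $\mathcal Z_{i-1}$, and let $g_i(G)$ be its lead over the runner-up, taken to be infinite for a singleton. Query

$$q_i(G)=\gamma\min\{g_i(G),t_{i-1}\}\,\mathbf e_{h_i(z_i(G))}\in\mathbb R^{H_i},$$

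or zero if $\mathcal Z_{i-1}$ is empty. Let $\mathcal Z_i$ keep the elements whose $h_i$-value is the index of the largest noisy coordinate. Output the element of $\mathcal Z_r$, or anything if that set is empty.

If adjacent graphs have the same winner, their leads differ by at most $2\epsilon_0$. If the winners differ, the two leads sum to at most $2\epsilon_0$. So $q_i$ has $\ell_1$ and $\ell_2$ sensitivity at most $2\gamma\epsilon_0=\epsilon/r$.

*Correctness.* Fix $0\le i<r$, and consider the elements that agree with $z^*$ on $h_1,\dots,h_i$. By (5), the lead of $z^*$ among them is below $t_i$ with probability at most $2\zeta$. Indeed, the bound is $e^\zeta-1$ for $i=0$, and $e^{t_i}/H_i$ otherwise.

In round $i$, with probability at least $1-\zeta$, every noise coordinate has magnitude at most

$$\big(2\log(2H_i/\zeta)\big)^{1/p}=O\big(t_i^{1/p}\log(2r)\big).$$

For large $C$, this is less than $\gamma t_{i-1}/2$. Outside these failure events, induction shows that every hash of $z^*$ is recovered. The total failure probability, including that of the residual bound, is at most $3r\zeta+1/n\le1/3$. Substituting $\epsilon_0$ gives the stated bound. ∎

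### B.3 Proof of Corollary 7

Use the coordinates $z_b=x_b^\circ/\mu_k$ on level $k$, with norm $\max_b\|z_b\|_2$. In these coordinates $\mathbf P$ acts as $F+R$. For $a$ at level $k$ and its children $b$,

$$(Fz)_b=\frac{B_bz_a}{\lambda_k},\qquad (Rz)_a=\frac{\lambda_k}{D_kD_{k+1}}\sum_bB_b^\top z_b .$$

A uniform $d\times d$ sign matrix has operator norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$ [17, Theorem 4.4.5]. The level-1 matrix has norm $d$. Suppose all these bounds hold. Since $D_k\ge dw_k$ for $k<T$, $D_1\ge d^3$ and $D_T=d$, we get

$$\|F\|\le C,\qquad \|R\|\le\max_k\frac{C\lambda_k^2w_k}{D_kD_{k+1}}\le\frac Cd .$$

Also $F^{T+1}=0$. Put $\Phi=\sum_{i=0}^TC^i$, and expand $\sum_m\theta_m(F+R)^m$ into words. For large $d$, the words containing $R$ have total norm at most

$$\sum_{j\ge1}\Phi^{j+1}\|R\|^j=O_T(1/d).$$

The seed has norm $\sqrt d$, and the words without $R$ contribute exactly $\theta_Ty_b$ at level $T$. Hence $\pi_b^\circ/\mu_T-\theta_Ty_b$ has root-mean-square entry $O_T(1/d)$.

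The exceptional event has probability at most $2ne^{-d}$. Its contribution is negligible, because $\pi$ is stochastic while $n$, $1/\mu_T$ and $|y_b(i)|$ are all $d^{O_T(1)}$. Since $\mathbb E|y_b(i)|\ge1/\sqrt6$, the advantage of any mechanism changes by $O_{T,\theta}(1/d)$. ∎

### B.4 Proof of Corollary 8

Extend $\mathbf M$ to all directed graphs by dividing each sum by $\max(d,\text{out-degree})$. On vectors in $[-1,1]^n$, changing one arc changes one coordinate by at most $2/d$. Apply $\mathbf M$ twice, adding Laplace noise of scale $4/(\epsilon d)$ each time and clipping to $[-1,1]$ in between. Neither clipping nor averaging increases the largest coordinatewise root-mean-square error. The final error is therefore at most $8\sqrt2/(\epsilon d)$.

For the lower bound, orient the edges of $\mathcal H_p(2,d)$ toward the root, and give each root node $d$ fixed out-neighbors. Orienting by a fixed node order and adding fixed arcs preserves adjacency, so Lemma 5 applies. Let $h$ equal $\sigma$ at each root node $(\text{root},i,\sigma)$, and zero elsewhere. At level 2,

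$$(\mathbf M^2h)(b,i,+)=y_b(i)/\sqrt d .$$

Multiply the mechanism's estimates at these nodes by $\sqrt d$ to obtain $\hat y_b$, and let $\Pi_b$ project onto its span. For suitable $c$ and $C$, Lemma 5 gives $\|\hat y-y\|_{\rm av}\ge1-\|\Pi y\|_{\rm av}\ge1/2$. Some graph and node attain at least this average error. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma 1

For Gaussian noise, take $U,U'\sim\mathcal N(0,\mathbf I/2)$. Both divergences equal $\|v\|_2^2$.

For Laplace noise, it suffices to treat one coordinate. The usual decomposition into two exponentials gives infinite divergences, so we use another rational factorization of the characteristic function. Such factorizations are classical [16]. Let $U$ have density

$$g(z)=\tfrac13e^{z}\quad(z<0),\qquad g(z)=\tfrac43e^{-2z}\quad(z\ge0).$$

Its characteristic function is

$$\frac{1/3}{1+it}+\frac{2/3}{1-it/2}=\frac{1+it/2}{(1+it)(1-it/2)},$$

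whose squared modulus is $1/(1+t^2)$. If $U'$ is an independent copy of $-U$, then $U+U'$ is standard Laplace.

The function $\log g$ has slopes of magnitude at most 2 and one jump of size $\log4$. The points $U$ and $U+v$ lie on opposite sides of the jump with probability at most $4|v|/3$. Therefore

$$\mathrm{KL}(U+v\,\|\,U)=\mathbb E\log\frac{g(U)}{g(U+v)}\le\left(2+\tfrac43\log4\right)|v|\le4|v| .$$

Reflection gives the same bound for $U'$. ∎

### C.2 Proof of Lemma 4

Generate $(X,B,W)$ by running the first $r-1$ rounds. The transcript $W$ determines the last query $q$ and the splitting of its noise.

Given $(B,W)$, draw $X^1,\dots,X^K$ from the conditional law of $X$, independently of one another and of $X$. Given $W$, draw $U,U'_1,\dots,U'_K$ from the two parts of the splitting, independently of everything else. Define

$$V=q(X,B)+U,\qquad V_j=q(X^j,B)-q(X,B)+U_j' .$$

Then $V+V_j=q(X^j,B)+U+U_j'$ is a correctly distributed last answer for the input $(X^j,B)$. Let $O^j$ be the output computed from $(W,V+V_j)$. Properties 1 and 2 follow.

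To prove property 3, first bound $I(B;W,V)$. Fix $X$ and all signs except $B_e$. Let $P_+$ and $P_-$ be the two conditional laws of $(W,V)$. By data processing, the divergence bound in Definition 1 also holds for the unsplit noise. The chain rule gives

$$\mathrm{KL}(P_+\|P_-)\le\sum_i4(4\epsilon_i)^p\le16\epsilon,$$

where we used $4\epsilon_i\le1$. By (I1) with reference $P_-$, the conditional information about $B_e$ is at most $8\epsilon$. Hence (I2) gives $I(B;W,V)\le8\epsilon m$.

Now reveal $X^1,V_1,\dots,X^K,V_K$ in order. Each $X^j$ adds at most its entropy, which is at most $M\log2$. Given $X$, $B$ and everything revealed before it, $V_j$ is a shift of $U'_j$ by a vector of norm at most $4\epsilon M\le M$. By (I1), with the law of $U'_j$ given $W$ as reference, it adds at most $4M^p$ information about $(X,B)$, and hence about $B$.

The total is at most $8\epsilon m+5KM^p$. All the $(X^j,O^j)$ are functions of the revealed variables. ∎

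### C.3 Proof of Lemma 5

The claim is trivial for $\epsilon>1/4$. Otherwise, put $K=\lceil d\sqrt\epsilon\rceil\le d$.

For $1\le k\le T$, let $\kappa_k$ be the supremum of $\|(\Pi_by_b)_b\|_{\rm av}$ on level $k$. The supremum ranges over all fixed values of the matrices at levels greater than $k$, and all mechanisms of type $p$ and budget $\epsilon$ that make $k-1$ injections and output projectors of rank at most $K$. The matrices at levels $1,\dots,k$ remain random. Mechanisms with fewer injections are included by adding zero queries.

With no injections, the output is independent of the uniform sign vector at level 1. Thus

$$\kappa_1\le\sqrt{K/d}\le\epsilon^{1/4}+d^{-1/4}.$$

It remains to show

$$\kappa_{k+1}\le\kappa_k+8(\epsilon^{1/4}+d^{-1/4}).\tag{6}$$

**Replay.** Fix the matrices at levels greater than $k+1$, and a mechanism with $k$ injections. Let $X$ consist of the matrices at levels $1,\dots,k$. They have at most $M=2d^2N_k$ entries. Let $B$ consist of the $m=d^2N_{k+1}$ entries at level $k+1$.

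Apply Lemma 4. Write $y^j$ for the vectors determined by $(X^j,B)$, and $\Pi^j$ for the corresponding output. Since $M^p\le4N_{k+1}$,

$$I\big(B;(X^j,\Pi^j)_{j\le K}\big)\le N_{k+1}(8\epsilon d^2+20K).\tag{7}$$

**Orthogonalization.** For each level-$k$ block $a$, apply Gram–Schmidt to $y_a^1,\dots,y_a^K$, using a fixed rule to choose a new unit vector when a remainder vanishes. This gives orthonormal vectors $e_a^1,\dots,e_a^K$, where $e_a^j$ depends only on $X^1,\dots,X^j$. Let $S_a^j$ project onto the span of $e_a^1,\dots,e_a^{j-1}$. Then

$$y_a^j=S_a^jy_a^j+\ell_a^je_a^j,\qquad 0\le\ell_a^j\le\|y_a^j\|_2 .$$

Condition on $B$. The pair $(X^j,W)$ is distributed as the input and transcript of a mechanism with $k-1$ injections. By property 2 of Lemma 4, $X^1,\dots,X^{j-1}$ can be sampled from $W$ using fresh coins, without further access to $X^j$. Thus $(S_a^j)_a$ is a valid output of such a mechanism. Averaging the resulting squared bound over $B$ gives

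$$\|S^jy^j\|_{\rm av}\le\kappa_k .$$

Put $z_a^j=y_a^j-\min(\ell_a^j,\sqrt d)\,e_a^j$. Then $\|z_a^j\|_2\le\|y_a^j\|_2$, and

$$\|z_a^j\|_2\le\|S_a^jy_a^j\|_2+(\|y_a^j\|_2-\sqrt d)_+ .$$

Since $(\sqrt\nu-1)_+\le|\nu-1|/2$, Lemma A.1 gives $\|z^j\|_{\rm av}\le\kappa_k+d^{-1/4}$. Lemma A.2 with $\Lambda=0$ then gives

$$\|Fz^j\|_{\rm av}\le\kappa_k+3d^{-1/4}.\tag{8}$$

For each child $b$ of $a$, the identity $y_b^j=B_by_a^j/\sqrt d$ implies

$$\|\Pi_b^jy_b^j\|_2\le\|\Pi_b^jB_be_a^j\|_2+\|(Fz^j)_b\|_2 .\tag{9}$$

**Bounding the New Directions.** On tuples $(H_b)$ of $d\times d$ matrices indexed by level $k+1$, define

$$(\Gamma H)_b=\sum_{j=1}^K\Pi_b^jH_b\,e_a^j(e_a^j)^\top,$$

where $a$ is the parent of $b$. Because the $e_a^j$ are orthonormal, $\Gamma$ is an orthogonal projector for the Frobenius inner product. Its rank is at most $K^2N_{k+1}$, and

$$\|\Gamma B\|_2^2=\sum_{j,b}\|\Pi_b^jB_be_a^j\|_2^2 .$$

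The projector $\Gamma$ is a function of $(X^j,\Pi^j)_{j\le K}$. Lemma A.3 and (7) therefore yield

$$\frac1K\sum_{j=1}^K\|(\Pi_b^jB_be_a^j)_b\|_{\rm av}^2\le\frac{32\epsilon d}{K}+\frac{80}{d}+\frac{2K}{d}\le34\sqrt\epsilon+\frac{82}{d}.$$

Since $d\ge16$, there is a fixed index $j$ for which this norm is at most $6\epsilon^{1/4}+5d^{-1/4}$. For that index, (8) and (9) give

$$\|\Pi^jy^j\|_{\rm av}\le\kappa_k+6\epsilon^{1/4}+8d^{-1/4}.$$

Replay $j$ has the law of a real execution, so (6) follows. ∎

### C.4 Proof of Lemma 6

Let $\varphi$ clip each coordinate to $[-\Lambda,\Lambda]$. The vector $f_{k+1}(\mathbf Q_{k+1}x_k)$ is supported on level $k$, and its entry at $(a,j,\sigma)$ is $\sigma\mu_k\varphi(\hat y_a(j))$. On $\mathcal E$, each child $b$ of $a$ therefore satisfies

$$\hat y_b=\frac{B_b\varphi(\hat y_a)}{\lambda_k}+u_b,\qquad \|u_b\|_\infty\le\frac{\Delta\eta_{k+1}}{\mu_{k+1}}=\frac{\Delta\Lambda}{\lambda_k}\le\frac{\Delta\Lambda}{\sqrt d}.$$

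Let $\delta_k=\|\mathbf 1_{\mathcal E}(\hat y-y)\|_{\rm av}$ on level $k$. At the root, $\varphi(\hat y)=y=\mathbf 1$, so $\delta_1\le\Delta\Lambda/\sqrt d$.

For $k\ge1$, put $z_a=\mathbf 1_{\mathcal E}(\varphi(\hat y_a)-y_a)$. The map $\varphi$ is 1-Lipschitz, and $|\varphi(t)-t|\le t^2/(4\Lambda)$. Lemma A.1 then gives $\|z\|_{\rm av}\le\delta_k+1/\Lambda$. Also $\|z_a\|_2\le\|y_a\|_2+\Lambda\sqrt d$. By Lemma A.2 and $\Lambda+2\le3\Lambda$,

$$\delta_{k+1}\le\delta_k+\frac1\Lambda+3\Lambda d^{-1/4}+\frac{\Delta\Lambda}{\sqrt d}.$$

Summing over $k$ proves the lemma. ∎
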